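\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\m}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[2]{\langle #1,#2\rangle_\varepsilon}

\begin{document}
\title{A Blind Geometric Inverse Problem for Stochastic Parabolic Equations
with Generic Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stochastic parabolic equation with unknown drift and diffusion
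sources when the medium is also unknown and the driving Brownian motion is not
observed. The only datum is the flux on an arbitrary open part of the boundary.
The coefficients are smooth, deterministic and independent of time. The sources
are interior and cannot be removed by a shift of the state. The coefficient of
the multiplicative noise satisfies two conditions, which hold on an open dense
set. We prove that the law of the flux on an arbitrarily short time interval
determines a Euclidean domain, both coefficients and both sources, up to an
explicit gauge. Among mean-square dissipative equations, one path of the flux
on the half-line almost surely suffices, and it also determines the initial
state and the Brownian path, up to the same gauge. A finite piece of one path
does not suffice. If the sources are characteristic functions and the noise
coefficient is nonzero almost everywhere, both supports are determined. The
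uniqueness theorems extend to unknown Riemannian manifolds within the generic
class. The main step is a boundary-layer identity which shows that the hidden
noise is a causal function of the flux. For additive noise, uniqueness fails.
\end{abstract}

\section{Introduction}

In passive imaging, a medium is excited by sources that the observer neither
controls nor sees. For a stochastic partial differential equation, this means
that the driving Brownian motion is not part of the data. Li, L\"u, Qian and
Wang \cite{LLQW} proved that partial boundary flux determines the supports of a
drift source and of a diffusion source in a stochastic parabolic equation. In
their theorem the medium is known, and two fluxes are compared as functions of
the same Brownian motion. Their algorithm likewise uses the Brownian paths that
generated the data. Here we ask what can be learned from a single record of the
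flux, when neither the noise nor the medium is known.

Throughout, $n\ge2$, and $\Gamma$ is a fixed smooth manifold of dimension
$n-1$. A \emph{model} is a tuple $\m=(M,g,c,b,f_0,f_1)$ with the following
properties.
\begin{itemize}
\item $(M,g)$ is a compact connected smooth Riemannian $n$-manifold, and
$\Gamma$ is embedded as a nonempty open subset of $\partial M$.
\item $b,c\in C^\infty(M)$ are real, and the real functions
$f_0,f_1\in L^2(M)$ vanish near $\partial M$.
\end{itemize}
The model is \emph{Euclidean} if $M=\overline G$ for a bounded smooth domain
$G\subset\R^n$. Put $A=\Delta_g+c$ and $D(A)=H^2(M)\cap H^1_0(M)$. We consider
\begin{equation}\label{eq:state}
\begin{cases}
du=(Au+f_0)\,dt+(bu+f_1)\,dW(t)&\text{in }(0,\infty)\times M,\\
u=0&\text{on }(0,\infty)\times\partial M,\\
u(0)=u_0&\text{in }M,
\end{cases}
\qquad y:=\partial_\nu u|_\Gamma .
\end{equation}
Here $W$ is a one-dimensional standard Brownian motion, and
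$u_0\in L^2(\Omega;L^2(M))$ is independent of $W$. The sources of \cite{LLQW}
are $f_i=\chi_{D_i}$. We call the model \emph{dissipative} if
$2A+b^2\le-2\delta$ for some $\delta>0$.

\begin{problem}[Blind geometric inverse problem]\label{prob}
Determine $\m$ without knowing $W$ or $u_0$, either from the law of $y$ on
$(0,T)\times\Gamma$ or from one path of $y$ on $(0,\infty)\times\Gamma$.
\end{problem}

Some changes of the model cannot be detected. We call $\m_1$ and $\m_2$
\emph{equivalent} if there are an isometry $\pi:M_2\to M_1$ equal to the
identity on $\Gamma$, a sign $\varsigma=\pm1$, and $\eta\in D(A_2)$ with
$\partial_\nu\eta|_\Gamma=0$, such that
\begin{equation}\label{eq:gauge}
c_2=c_1\circ\pi,\quad b_2=\varsigma\,b_1\circ\pi,\quad
f_0^2=f_0^1\circ\pi-A_2\eta,\quad f_1^2=\varsigma f_1^1\circ\pi-b_2\eta .
\end{equation}
In this case $u_1\circ\pi+\eta$ solves the second equation with the noise
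$\varsigma W_1$, and it has the same flux as $u_1$.

\begin{remark}\label{rem:additive}
Hiding the noise can destroy uniqueness even in a known medium. Let
$b=c=f_0=0$ and $f_1^\pm=(1\pm A)\phi$, where $\phi\ne0$ is smooth and
supported in the interior. The stationary fluxes are centered Gaussian
processes with transfer functions
\[
\partial_\nu(i\omega-A)^{-1}f_1^\pm
=(1\pm i\omega)\,\partial_\nu(i\omega-A)^{-1}\phi .
\]
Since $|1+i\omega|=|1-i\omega|$, they have the same law, although the models
are not equivalent. This is the classical phase ambiguity of Gaussian time
series.
\end{remark}

We show that multiplicative noise generically removes this ambiguity. A
partition of $M$ into nonempty closed sets, called leaves, is
\emph{equidistant} if the distance to any leaf is constant on every leaf. The
orbits of a compact group of isometries are the standard example.

\begin{assumption}\label{ass}\leavevmode
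\begin{enumerate}
\item[(A1)] The functions $1$, $b$, $\partial_\nu b$ are linearly independent
on $\{x\in\Gamma:b(x)\ne0\}$.
\item[(A2)] The only equidistant partition of $M$ on whose leaves $b$ is
constant is the partition into points.
\item[(A3)] There is no $\eta\in D(A)$ with $A\eta+f_0=0$ and $b\eta+f_1=0$.
\end{enumerate}
\end{assumption}

Condition (A2) excludes hidden symmetries, and (A3) says that the sources
cannot be removed by a shift of the state. A pair $(\m_1,\m_2)$ is
\emph{admissible} if $\m_1$ satisfies Assumption~\ref{ass}, and either both
models are Euclidean or $\m_2$ satisfies (A2). In the Euclidean case,
Assumption~\ref{ass} is thus imposed on the true model only.

Inverse source problems for stochastic parabolic equations are usually posed
in a known medium, with data indexed by the underlying probability space; see
\cite{Lu,LWbook,LLQW,LWpoint}. Statistics of the flux are used in \cite{WYZ}
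to find the modulus of the time factor of a separable source. A limitation of
variance data, and the resulting use of the random flux itself, are discussed
in \cite{GYZ}.

A second line of work recovers the medium from passive data. Helin, Lassas,
Oksanen and Saksala \cite{HLOS} determine a manifold from one realization of a
wave driven by space-time white noise. Such a source excites all spatial
profiles independently, whereas \eqref{eq:state} has one scalar noise acting
through unknown profiles. Mueller and Hohage \cite{MH} use covariances on two
surfaces. Deterministic passive problems are treated in \cite{LiuWu,passive},
and finite-dimensional families of coefficients are recovered from one random
input in \cite{random}. Assaad \cite{Assaad} builds from heat tensors a scalar
process whose law determines a closed manifold. We know of no earlier
uniqueness result for Problem~\ref{prob}.

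The central difficulty is that an error in the hidden state might be
compensated by a drift in the hidden noise. Suppose that two paths $w$ and
$w+h$ produce the same flux. We prove that $h$ is continuously differentiable
and that, in the sense made precise in \eqref{eq:key},
\[
\partial_t^{3/2}h=-\partial_\nu b(x)\,\dot h\,w+\text{smoother terms}
\]
wherever $b$ and the flux are nonzero on $\Gamma$. The left-hand side does not
depend on $x$. Comparing two points shows that $w$ would be too smooth for a
Brownian path unless $\dot h=0$. This use of roughness is in the spirit of the
deterministic Norris lemmas of \cite{HP,FS}.

Once the noise has been recovered, it remains to compare two models driven by
the same noise. For that auxiliary step we combine two established ideas: the
uniqueness of minimal realizations of bilinear systems \cite{Brockett,SWM}, and
Belishev's recovery of distance functions from subspaces filled by waves
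\cite{Belishev}. See also \cite{ABE} for operators that intertwine heat
semigroups.

We obtain the following results.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass}, the state and the noise up to time $t$ are
functions of the flux up to time $t$; see Theorem~\ref{thm:noise} and
Lemma~\ref{lem:nondeg}.
\item If the fluxes of an admissible pair have the same law on
$(0,T)\times\Gamma$, the models are equivalent; see Theorem~\ref{thm:law}.
\item For an admissible pair of dissipative models, one path of the flux on
$(0,\infty)\times\Gamma$ almost surely suffices; see Theorem~\ref{thm:path}.
For Euclidean models with characteristic sources and $b\ne0$ a.e., this gives
the domain, $c$, $\pm b$, $D_0$ and $D_1$; see Corollary~\ref{cor:geom}.
\item Conditions (A1) and (A2) hold for an open dense set of $b$. On a strictly
convex planar domain without symmetry, and on an open dense set of strongly
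convex domains in any dimension, (A1) implies (A2); see
Section~\ref{sec:generic}.
\end{enumerate}
Unlike \cite{LLQW}, we do not allow random coefficients or constant $b$. We
prove no stability estimate.

Section~\ref{sec:forward} collects facts about the forward equation.
Section~\ref{sec:noise} recovers the noise, and Section~\ref{sec:common} treats
two models with a common noise. Section~\ref{sec:blind} proves the main
theorems, and Section~\ref{sec:generic} verifies the assumptions.

\section{Pathwise regularity and Wiener expansions for forward equations}
\label{sec:forward}

Equation \eqref{eq:state} has a unique square-integrable solution with paths
in $C([0,T];L^2)\cap L^2(0,T;H^1_0)$. We write
\[
\sigma=bu+f_1,\qquad S(t)=e^{tA},\qquad R(t)=\int_0^tS(s)\,ds,\qquad
m(t)=S(t)u_0+R(t)f_0 .
\]
The operators $R(t):L^2\to D(A)$ are bounded and strongly continuous in $t$.

\begin{definition}
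A pair $(w,u)$ is a \emph{path solution} on $[0,T]$ if $w\in C^{3/8}([0,T])$ is
of class $C^{3/4}$ on no interval, $u\in C([0,T];L^2)\cap L^2(0,T;H^1_0)$, and
\begin{equation}\label{eq:path}
\partial_t\Big(e^{-bw}u-f_1\int_0^we^{-b\lambda}\,d\lambda\Big)
=e^{-bw}\Big(Au-\tfrac12b^2u+f_0-\tfrac12bf_1\Big)
\quad\text{in }H^{-1}(M).
\end{equation}
\end{definition}

By It\^o's formula, $(W,u)$ is almost surely a path solution. This is the
Doss--Sussmann transformation; compare \cite{BR}. Adding a constant to $w$
multiplies both sides of \eqref{eq:path} by a fixed function, so it preserves
path solutions. Near $\partial M$, the function $z=e^{-bw}u$ solves
\begin{equation}\label{eq:hom}
z_t=e^{-bw}A(e^{bw}z)-\tfrac12b^2z .
\end{equation}
If $(w,u)$ and $(w,\tilde u)$ are path solutions, then $e^{-bw}(\tilde u-u)$
solves \eqref{eq:hom} in all of $M$. In particular, a path solution is
determined by its initial value and the increments of $w$.

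We use the following classical unique continuation property \cite{SS}.

\begin{lemma}\label{lem:ucp}
Let $I$ be an open interval. Let $z\in L^2_{\rm loc}(I;H^1_0)$ solve
$z_t=\Delta_gz+X\cdot\nabla z+qz$ with bounded $X$ and $q$. If
$\partial_\nu z=0$ on $I\times\Gamma'$ for a nonempty open
$\Gamma'\subset\partial M$, then $z=0$ in $I\times M$.
\end{lemma}

Let $(x,r)$ be boundary normal coordinates near $\Gamma$, so that
$g=dr^2+g_r$. Put $z=(\det g_r/\det g_0)^{1/4}e^{-bw}u$. The first factor
removes the first-order normal derivative from $\Delta_g$, and \eqref{eq:hom}
becomes
\begin{equation}\label{eq:local}
(\partial_t-\partial_r^2)z=2wb_rz_r+(\mathcal T_0+w\mathcal T_1
+w^2\mathcal T_2)z,\qquad z|_{r=0}=0 .
\end{equation}
Here the $\mathcal T_i$ are differential operators in $x$ alone, with
coefficients smooth in $(x,r)$.

Fix $\alpha=3/4$. The coefficients of \eqref{eq:local} and all their spatial
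derivatives are of class $C^{\alpha/2}$ in time. By the local boundary Schauder
theory \cite[Chapters III and IV]{LSU} and tangential differentiation, $z$ and
all its $x$-derivatives belong to the parabolic H\"older class $C^{2+\alpha}$
up to $r=0$, locally in $(0,T)\times\Gamma$. Hence
$y\in C((0,T)\times\Gamma)$. We call $y$ \emph{nondegenerate} if it vanishes
identically on no nonempty open set.

Fix a smooth positive density $\mu$ on $\Gamma$. For
$\chi\in C_c^\infty(\Gamma)$, define $\ell_\chi\in D(A)'$ by
$\ell_\chi v=\int_\Gamma\chi\,\partial_\nu v\,d\mu$. The integrated form of
\eqref{eq:state} shows that $\int_0^tu$ is continuous with values in $D(A)$.
For $\ell\in D(A)'$, the stochastic Fubini theorem gives
\begin{equation}\label{eq:Y}
\ell\int_0^tu\,ds=\ell\int_0^tm\,ds+\int_0^t\ell R(t-s)\sigma(s)\,dW(s).
\end{equation}
For $\ell=\ell_\chi$, the left-hand side equals
$Y_\chi(t):=\lim_{s\downarrow0}\int_s^t\int_\Gamma\chi y$.

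The next lemma uses only that $A$ is self-adjoint and bounded above, and that
$b$ is a bounded operator. It therefore also applies to the direct sum of two
models.

\begin{lemma}\label{lem:chaos}
Let $u_0$ be deterministic, and put $v(s)=bm(s)+f_1$. Let $V$ be the smallest
closed subspace that contains all $v(s)$ and is invariant under $b$ and all
$S(t)$.

(1) If $v\not\equiv0$, then $\sigma\ne0$ for almost every $(t,\omega)$. If
$v\equiv0$, then $\sigma\equiv0$.

(2) Suppose that $\ell\int_0^\cdot u$ vanishes on $[0,T]$ with positive
probability. Then $\ell\int_0^\cdot m=0$ on $[0,T]$, and $\ell S(t)V=\{0\}$ for
all $t>0$.
\end{lemma}

\begin{proof}
\textbf{Step 1. A zero--one law.}
Let $F$ have chaos components $F_k$ with $\sum4^k\E F_k^2<\infty$. We claim
that $\mathbb P(F=0)\in\{0,1\}$.

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian coordinates of $W$,
and fix $i$. Expand $F=\sum_kH_k(\xi_i)F^{(k)}$, where the $H_k$ are the
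normalized Hermite polynomials and $F^{(k)}$ depends on the other coordinates.
Then $\sum4^k\E|F^{(k)}|^2<\infty$. Since
$|H_k(\zeta)|\le e^{\sqrt k|\zeta|}$, the series is entire in $\xi_i$ for
almost all values of the other coordinates. Its zero set is therefore null or
the whole line. Thus the indicator of $\{F=0\}$ depends on no $\xi_i$, and its
Hermite expansion is constant.

\textbf{Step 2. The kernels.}
Iterate $\sigma(s)=v(s)+b\int_0^sS(s-s')\sigma(s')\,dW(s')$ and insert the
result in \eqref{eq:Y}. The $k$th Wiener kernel of $\ell\int_0^tu$ is
\[
\ell R(t-s_k)\,bS(s_k-s_{k-1})\cdots bS(s_2-s_1)\,v(s_1),
\qquad0<s_1<\dots<s_k<t .
\]
The $k$th chaos component has second moment at most $C^k/k!$. The same holds
for every linear functional of $\sigma(t)$, so Step 1 applies to these
variables.

If $v(t)\ne0$, then $(\sigma(t),v(t))$ has nonzero mean, so it is nonzero
almost surely. Since $v$ is analytic on $(0,\infty)$, (1) follows.

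In (2), Step 1 shows that $\ell\int_0^tu=0$ almost surely for each $t\le T$.
Its mean and all its kernels vanish. Differentiating the kernels in $t$ gives
\[
\ell S(t_k)\,bS(t_{k-1})\cdots bS(t_1)\,v(t_0)=0
\]
for positive $t_i$ with sum less than $T$. By analyticity this holds for all
positive $t_i$. The vectors to the right of $S(t_k)$, together with their
images under the semigroup, span a dense subspace of $V$. This proves (2).
\end{proof}

\section{Uniqueness of the noise and the state}\label{sec:noise}

This section shows that, for a given model, the flux reveals the hidden noise.

\begin{theorem}\label{thm:noise}
Assume (A1), and assume that $y$ is almost surely nondegenerate on
$(0,T)\times\Gamma$. Then, for every $t\in(0,T]$, the pair $(W,u)|_{[0,t]}$ is
almost surely equal to a measurable function of $y|_{(0,t)\times\Gamma}$.
\end{theorem}

Lemma~\ref{lem:nondeg} will show that nondegeneracy follows from
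Assumption~\ref{ass}. The proof of the theorem is pathwise. We first set up a
way of measuring the time regularity of a boundary flux.

Let $\mathcal S_0$ be the space of functions on $\R$ whose Fourier transform
lies in $C_c^\infty(\R\setminus\{0\})$. Given a base time $s$, put
\[
\br F\psi=\int_\R F(s+\eps^2t)\,\psi(t)\,dt,\qquad\psi\in\mathcal S_0 .
\]
A function defined only near $s$ is cut off first. The choice of cutoff changes
the result by $O(\eps^\infty)$. For noninteger $\lambda>0$ and continuous $F$,
the Littlewood--Paley description of H\"older spaces reads
\begin{equation}\label{eq:LP}
F\in C^\lambda_{\rm loc}(J)\iff
\br F\psi=O(\eps^{2\lambda})\text{ locally uniformly in }s\in J,
\text{ for each }\psi\in\mathcal S_0 .
\end{equation}

From now on we translate the base time to $0$ and write $\rho=|t|^{1/2}+r$.
Let $\Lambda=(-\partial_t)^{1/2}$ be the Fourier multiplier whose symbol has
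positive real part. It is a bijection of $\mathcal S_0$, multiplication by $t$
preserves $\mathcal S_0$, and
\begin{equation}\label{eq:comm}
\Lambda^{-1}t-t\Lambda^{-1}=\tfrac12\Lambda^{-3}.
\end{equation}

\begin{lemma}\label{lem:heat}
Let $\xi(t,r)$ be a classical solution of $\xi_t-\xi_{rr}=\Phi$ near the origin
in $\{r\ge0\}$, with $\xi(t,0)=0$.

(1) Suppose that $\Phi=\sum_kF_k(t)r^k+P(t,r)+O(\rho^\lambda)$, where the sum
is finite and $P$ is a polynomial. Then
\[
\br{\xi_r(\cdot,0)}\psi
=\sum_kk!\,\eps^{k+1}\br{F_k}{\Lambda^{-k-1}\psi}+O(\eps^{\lambda+1}).
\]

(2) If $\Phi=O(\rho^{1+\alpha})$, there is a polynomial
$P=a_1r+a_3(tr+r^3/6)$ such that $\xi=P+O(\rho^{3+\alpha})$ and
$\xi_r=P_r+O(\rho^{2+\alpha})$.
\end{lemma}

\begin{proof}
(1) The function $p=e^{-r\Lambda}\psi$ decreases rapidly on
$\R\times[0,\infty)$ and solves $p_t+p_{rr}=0$. All its moments in $t$ vanish.
Green's formula gives
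\[
\br{\xi_r(\cdot,0)}\psi
=\eps\iint\Phi(\eps^2t,\eps r)\,p(t,r)\,dr\,dt+O(\eps^\infty).
\]
It remains to use $\int_0^\infty r^ke^{-r\Lambda}\,dr=k!\,\Lambda^{-k-1}$.

(2) This is the pointwise Schauder estimate. Extend $\xi$ and $\Phi$ oddly in
$r$. Let $\xi^j$ be the heat potential of the part of $\Phi$ in the shell
$\rho\sim2^{-j}$. Then $|\xi^j|\le C2^{-j(3+\alpha)}$ and
$|\xi^j_r|\le C2^{-j(2+\alpha)}$, and $\xi^j$ is caloric in the region
enclosed by the shell. Subtract from $\xi^j$ its Taylor polynomial of parabolic
degree $3$. The remainder is at most
$C\min(\rho^42^{j(1-\alpha)},\rho^32^{-j\alpha})$, and its $r$-derivative
satisfies the same bound divided by $\rho$. Sum over $j$, and note that
$\xi-\sum\xi^j$ is caloric. The resulting polynomial is odd and caloric, so it
has the stated form.
\end{proof}

Write $\beta=b|_\Gamma$ and $\gamma=b_r|_\Gamma=-\partial_\nu b$. For a path
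solution and a base time, subtract a constant from $w$ so that $w(0)=0$. Define
$z$ as in \eqref{eq:local}, and put
\[
N=z_r|_{r=0}=-e^{-\beta w}y,\qquad a=N|_{t=0}.
\]
All estimates below are locally uniform in the base time and in $x$. At
$t=r=0$, equation \eqref{eq:local} gives $z_{rr}=0$. The $C^{2+\alpha}$
regularity therefore yields
\begin{equation}\label{eq:basic}
w=O(\rho^\alpha),\qquad z_r=a+O(\rho^{1+\alpha}),\qquad
z=ar+O(\rho^{2+\alpha}).
\end{equation}
These expansions may be differentiated in $x$. The right-hand side of
\eqref{eq:local} equals $2\gamma aw$, plus a multiple of $r$ that does not
depend on $t$, plus $O(\rho^{1+\alpha})$. By Lemma~\ref{lem:heat}(1),
\begin{equation}\label{eq:first}
\br N\psi=2\gamma a\,\eps\br w{\Lambda^{-1}\psi}+O(\eps^{2+\alpha}).
\end{equation}

A first consequence is that (A1) can be read from the data.

\begin{lemma}\label{lem:transfer}
Suppose that path solutions of two models have the same nondegenerate flux. If
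the first model satisfies (A1), then so does the second.
\end{lemma}

\begin{proof}
By (A1) and nondegeneracy, we can choose $x_1,x_2,x_3\in\Gamma$ and an open
interval $J$ with the following properties: $\beta_1(x_i)\ne0$, the flux has no
zero on $J\times\{x_i\}$, and the values of $1,\beta_1,\gamma_1$ at the three
points form a basis of $\R^3$.

For either model, $\log|y|=\beta w+\log|a|+(N-a)/a+O(\rho^{2+2\alpha})$ at
these points. Let $L=\sum\lambda_i\log|y(\cdot,x_i)|$, $B=\sum\lambda_i
\beta(x_i)$ and $B'=\sum\lambda_i\gamma(x_i)$. By \eqref{eq:first},
\[
\br L\psi=B\br w\psi+2B'\eps\br w{\Lambda^{-1}\psi}+O(\eps^{11/4}).
\]
Recall that $w\in C^{3/8}$ and that $w$ is nowhere $C^{3/4}$. By
\eqref{eq:LP}, $L\in C^{3/4}_{\rm loc}(J)$ exactly when $B=0$, and
$L\in C^{5/4}_{\rm loc}(J)$ exactly when $B=B'=0$. Hence the subspaces
$\operatorname{span}(\beta)$ and $\operatorname{span}(\beta,\gamma)$ of $\R^3$
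are the same for both models. In particular $\beta_2(x_i)\ne0$, and
$1,\beta_2,\gamma_2$ form a basis.
\end{proof}

The next lemma is the main step of the paper.

\begin{lemma}[Boundary-layer identity]\label{lem:key}
Let $(w,u)$ and $(\tilde w,\tilde u)$ be path solutions of one model with the
same flux $y$, and put $h=\tilde w-w$. Let $x\in\Gamma$, and let $J$ be an open
interval on which $\beta(x)y(\cdot,x)$ has no zero. Then $h\in C^1(J)$. For
every $\psi\in\mathcal S_0$, locally uniformly in the base time $s\in J$,
\begin{equation}\label{eq:key}
\br h\psi=\gamma(x)\,\dot h(s)\,\eps^3\br w{\Lambda^{-3}\psi}
+O(\eps^{3+2\alpha}).
\end{equation}
\end{lemma}

\begin{proof}
Normalize $w(0)=\tilde w(0)=0$. Equality of the fluxes means that
$\tilde N=e^{-\beta h}N$ on $\Gamma$. In particular $\tilde a=a$ on $\Gamma$.
The difference $\xi=\tilde z-z$ vanishes at $r=0$ and satisfies
\begin{align}
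(\partial_t-\partial_r^2)\xi&=2hb_r\tilde z_r+2wb_r\xi_r
+(\mathcal T_0+w\mathcal T_1+w^2\mathcal T_2)\xi
+h\big(\mathcal T_1+(w+\tilde w)\mathcal T_2\big)\tilde z,\label{eq:xi}\\
\xi_r|_{r=0}&=(e^{-\beta h}-1)N.\label{eq:xib}
\end{align}

\textbf{Step 1. The function $h$ is differentiable.}
The functions $N$ and $\tilde N$ are of class $C^{(1+\alpha)/2}$ in time. Since
$\beta N\ne0$ at $x$, the same is true of $h$, so $h=O(\rho^{1+\alpha})$. By
\eqref{eq:basic}, $\xi_r=O(\rho^{1+\alpha})$ and $\xi=O(\rho^{2+\alpha})$,
together with all tangential derivatives. The right-hand side of \eqref{eq:xi}
and its tangential derivatives are therefore $O(\rho^{1+\alpha})$. The
right-hand side of \eqref{eq:xib} is $-\beta ah+O(\rho^{2+2\alpha})$.
Lemma~\ref{lem:heat}(1), applied at $x$, gives
\begin{equation}\label{eq:h1}
\br h\psi=O(\eps^{2+\alpha}).
\end{equation}
By \eqref{eq:LP}, $h\in C^{1+\alpha/2}_{\rm loc}(J)$. With $\theta=\dot h(0)$,
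we have $h=\theta t+O(\rho^{2+\alpha})$.

\textbf{Step 2. The leading part of $\xi$.}
Apply Lemma~\ref{lem:heat}(2) to $\xi$ and to its tangential derivatives. The
polynomial is identified by \eqref{eq:xib}, which gives
$\xi_r|_{r=0}=-\beta a\theta t+o(t)$. Thus
\begin{equation}\label{eq:lead}
\xi=-\beta a\theta\Big(tr+\frac{r^3}6\Big)+O(\rho^{3+\alpha}),\qquad
\xi_r=-\beta a\theta\Big(t+\frac{r^2}2\Big)+O(\rho^{2+\alpha}),
\end{equation}
and these expansions may be differentiated tangentially.

\textbf{Step 3. Expansion to the next order.}
Write $\equiv$ for equality modulo polynomials in $(t,r)$. By
\eqref{eq:basic}, \eqref{eq:lead} and Step 1,
\[
2hb_r\tilde z_r\equiv2\gamma ah+O(\rho^{3+\alpha}),\qquad
2wb_r\xi_r=-\beta\gamma a\theta\,w\,(2t+r^2)+O(\rho^{2+2\alpha}).
\]
Each of the last two terms of \eqref{eq:xi} is a polynomial plus
$O(\rho^{3+\alpha})$. On the boundary, $(h-\theta t)(N-a)=O(\rho^{3+2\alpha})$
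and $h^2N=a\theta^2t^2+O(\rho^{4+\alpha})$. Hence
\begin{align*}
(\partial_t-\partial_r^2)\xi&\equiv2\gamma ah
-\beta\gamma a\theta\,w\,(2t+r^2)+O(\rho^{2+2\alpha}),\\
\xi_r|_{r=0}&\equiv-\beta ah-\beta\theta\,tN+O(\rho^{3+2\alpha}).
\end{align*}

\textbf{Step 4. Conclusion.}
Apply Lemma~\ref{lem:heat}(1), and use \eqref{eq:first} with the test function
$t\psi$. Up to an error $O(\eps^{3+2\alpha})$, we obtain
\[
-\beta a\br h\psi-2\beta\gamma a\theta\eps^3\br w{\Lambda^{-1}t\psi}
=2\gamma a\eps\br h{\Lambda^{-1}\psi}
-2\beta\gamma a\theta\eps^3\br w{(t\Lambda^{-1}+\Lambda^{-3})\psi}.
\]
Divide by $-\beta a$ and use \eqref{eq:comm}. This gives
\[
\br h\psi+\frac{2\gamma}\beta\,\eps\br h{\Lambda^{-1}\psi}
=\gamma\theta\,\eps^3\br w{\Lambda^{-3}\psi}+O(\eps^{3+2\alpha}).
\]
Together with \eqref{eq:h1}, it follows that
$\br h\psi=O(\eps^{3+\alpha})$ for every $\psi\in\mathcal S_0$. The second term
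on the left is therefore $O(\eps^{4+\alpha})$, which proves \eqref{eq:key}.
\end{proof}

\begin{proposition}\label{prop:pathwise}
Assume (A1). If two path solutions $(w,u)$ and $(\tilde w,\tilde u)$ on $[0,T]$
have the same nondegenerate flux, then $u=\tilde u$ on $[0,T]$.
\end{proposition}

\begin{proof}
Let $I\subset(0,T)$ be any interval. By (A1) and nondegeneracy, there are an
open interval $J\subset I$ and points $x_1,x_2$ with
$\gamma(x_1)\ne\gamma(x_2)$ at which Lemma~\ref{lem:key} applies. Subtracting
the two identities \eqref{eq:key} gives
\[
\dot h(s)\br w\psi=O(\eps^{3/2})\qquad\text{for every }\psi\in\mathcal S_0 .
\]
If $\dot h$ were nonzero somewhere in $J$, then $w$ would be $C^{3/4}$ on an
interval, by \eqref{eq:LP}. Hence $h$ is constant on $J$. Then
$e^{-bw}(\tilde u-u)$ solves \eqref{eq:hom} in $J\times M$ with zero flux on
$\Gamma$, and Lemma~\ref{lem:ucp} gives $u=\tilde u$ on $J$. Such times are
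dense, and both solutions are continuous in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Take two copies of $(W,u)|_{[0,t]}$ that are conditionally independent given
$y|_{(0,t)\times\Gamma}$. By Proposition~\ref{prop:pathwise}, their states agree
almost surely. The conditional law of $u|_{[0,t]}$ is thus a Dirac mass, so
$u|_{[0,t]}$ is a measurable function of the flux.

If $\sigma\equiv0$, the flux vanishes wherever $\beta\ne0$, which is excluded.
Conditioning on $u_0$ and using Lemma~\ref{lem:chaos}(1), we find that
$\sigma\ne0$ almost everywhere. The martingale
$Z(t)=u(t)-u_0-\int_0^t(Au+f_0)\,ds=\int_0^t\sigma\,dW$ is adapted to the
filtration of $u$. The same is then true of
$W=\int\|\sigma\|^{-2}(\sigma,dZ)$.
\end{proof}

\section{Uniqueness for a common noise}\label{sec:common}

The goal of this section is the following auxiliary result.

\begin{proposition}\label{prop:common}
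Let $(\m_1,\m_2)$ be admissible. Suppose that two solutions with deterministic
initial data and the same Brownian motion have the same flux on
$(0,T)\times\Gamma$ with positive probability. Then the models are equivalent,
with $\varsigma=1$.
\end{proposition}

We need a fact about waves. Let $E\subset M$ be open, let
$E^\tau=\{d(\cdot,E)<\tau\}$, and let $v\in L^2(M)$. Then
\begin{equation}\label{eq:wave}
v=0\text{ in }E^\tau\iff
\cos(t\sqrt{-A})\,v=0\text{ in }E\text{ for all }|t|<\tau .
\end{equation}
The forward implication is finite speed of propagation. The converse follows,
after mollification in time, from Tataru's theorem \cite{Tataru} in the form
\cite[Theorem 3.21]{LL}: a solution of $U_{tt}=AU$ that vanishes in
$(-\tau,\tau)\times E$ vanishes near $(0,x)$ for every interior
$x\in E^\tau$.

\begin{lemma}\label{lem:dist}
Let $Q:L^2(M_1)\to L^2(M_2)$ be bounded and nonzero, with $QS_1(t)=S_2(t)Q$
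for all $t>0$. Let $\phi_j\in C(M_j)$ satisfy $Q\phi_1=\phi_2Q$, and put
$Z_j=\{\phi_j=0\}$. Then either both $Z_j$ are empty, or both are nonempty and
$Q\,d(\cdot,Z_1)=d(\cdot,Z_2)\,Q$.
\end{lemma}

\begin{proof}
Let $E_j=\{|\phi_j|<\delta\}$. By the spectral theorem, $Q$ intertwines the
indicators of the $E_j$ and the operators $\cos(t\sqrt{-A_j})$. By
\eqref{eq:wave}, $Q$ maps functions that vanish in $E_1^\tau$ to functions that
vanish in $E_2^\tau$. The same argument applies to $Q^*$. Hence
$Q\chi_{E_1^\tau}=\chi_{E_2^\tau}Q$ for all $\tau>0$.

Taking $\tau$ large shows that $E_1$ is empty exactly when $E_2$ is. If they
are nonempty, integration in $\tau$ gives $Q\,d(\cdot,E_1)=d(\cdot,E_2)\,Q$.
Let $\delta\downarrow0$ and use compactness.
\end{proof}

\begin{lemma}\label{lem:euclid}
Let $G_1,G_2\subset\R^n$ be bounded smooth domains with their intrinsic
distances. Let $\pi:\overline G_2\to\overline G_1$ be onto, and suppose that
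\begin{equation}\label{eq:submetry}
d(p,\pi^{-1}(x))=d(\pi(p),x)\qquad\text{for all }p,x .
\end{equation}
Then $\pi$ is the restriction of a Euclidean isometry.
\end{lemma}

\begin{proof}
The map $\pi$ is $1$-Lipschitz and open. Suppose that $p$ and $x=\pi(p)$ are
interior points, and let $\delta$ be small. For each unit vector $e$, choose a
unit vector $Le$ with $\pi(p+\delta Le)=x+\delta e$. Then
$|Le-Le'|\ge|e-e'|$. A noncontracting self-map of a compact metric space is a
surjective isometry, so $L$ is orthogonal. For $0\le s\le\delta$, the point
$\pi(p+sLe)$ lies within $s$ of $x$ and within $\delta-s$ of $x+\delta e$.
Hence it equals $x+se$, and $\pi$ is a Euclidean isometry near $p$.

If a point of $\partial G_2$ were mapped into $G_1$, then $\pi$ would be a
Euclidean isometry on a one-sided neighborhood of it, contrary to openness. So
$\pi^{-1}(G_1)$ is an open subset of $G_2$, and it is dense because $\pi$ is
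open. On each of its components $O$, the map $\pi$ is a Euclidean isometry
$\pi_O$. The set $\pi_O(O)$ is open and closed in $G_1$, so it equals $G_1$.
Thus $\overline G_2$ is tiled by finitely many copies of $\overline G_1$.

A smooth domain has density $1/2$ at its boundary points. Hence each point of
$\partial O$ lies in exactly one of the closed sets $\partial G_2$ and
$\partial O'$, $O'\ne O$. Each component $\Sigma$ of $\partial O$ therefore
lies in one of these sets. If $\Sigma\subset\partial O'$, then
$\pi_O=\pi_{O'}$ on $\Sigma$. Since $n\ge2$, the closed hypersurface $\Sigma$
lies in no hyperplane, so $\pi_O=\pi_{O'}$ and $O=O'$, a contradiction. It
follows that $\partial O\subset\partial G_2$, and $O=G_2$.
\end{proof}

\begin{lemma}\label{lem:schur}
Let $\m_1$ satisfy (A2).

(1) Every bounded operator that commutes with $b_1$ and all $S_1(t)$ is a
scalar.

(2) Let $(\m_1,\m_2)$ be admissible. Let $U:L^2(M_1)\to L^2(M_2)$ be a linear
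isometry with $US_1(t)=S_2(t)U$ and $Ub_1=b_2U$. Then $Uv=\pm v\circ\pi$ for an
isometry $\pi:M_2\to M_1$, and $b_2=b_1\circ\pi$, $c_2=c_1\circ\pi$.
\end{lemma}

\begin{proof}
Let $\mathcal D\subset C(M_1)$ be a closed unital subalgebra that contains
$b_1$, and contains $d(\cdot,\{\phi=0\})$ whenever $\phi\in\mathcal D$ has a
zero. We claim that $\mathcal D=C(M_1)$. Partition $M_1$ into the classes of
points that $\mathcal D$ does not separate. By separability, each class is the
zero set of an element of $\mathcal D$. The distance to it then belongs to
$\mathcal D$, so the partition is equidistant. By (A2) the classes are points,
and the claim follows from the Stone--Weierstrass theorem.

(1) Let $Q\ne0$ be such an operator. By Lemma~\ref{lem:dist} and the claim, $Q$
commutes with $C(M_1)$, so it is a multiplication operator. It preserves the
first eigenspace of $A_1$, which is spanned by a positive function. Hence it is
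a scalar.

(2) The pairs of continuous functions with $U\phi_1=\phi_2U$ form a closed
algebra. By Lemma~\ref{lem:dist}, the two members of such a pair have the same
range. So $\phi_1$ determines $\phi_2$, and the functions $\phi_1$ form a
closed algebra, which is $C(M_1)$ by the claim. The isometric unital
homomorphism $\phi_1\mapsto\phi_2$ has the form $\phi_2=\phi_1\circ\pi$ for a
continuous surjection $\pi:M_2\to M_1$. In particular $b_2=b_1\circ\pi$.

Lemma~\ref{lem:dist} with $\phi_1=d(\cdot,x)$ gives \eqref{eq:submetry}. Thus
the fibers of $\pi$ form an equidistant partition, and $b_2$ is constant on
them. By (A2) for $\m_2$, or by Lemma~\ref{lem:euclid}, $\pi$ is injective, so
it preserves distances. It is smooth by the Myers--Steenrod theorem, and smooth
up to the boundary in boundary normal coordinates.

The operator $v\mapsto(Uv)\circ\pi^{-1}$ commutes with $C(M_1)$, so it is
multiplication by a function of modulus one. Hence $U$ is unitary and maps the
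first eigenfunction of $A_1$ to that of $A_2$, up to sign. The multiplier is
therefore constant. Finally, $UA_1=A_2U$ gives $c_2=c_1\circ\pi$.
\end{proof}

We shall twice use the following observation.
\begin{equation}\label{eq:const}
\text{If $b\not\equiv0$ on $\Gamma$, $m'=Am+f$, and $bm$ is constant in time,
then $m$ is constant in time.}
\end{equation}
Indeed, $m'$ solves the homogeneous equation for $t>0$ and vanishes near an
open part of $\Gamma$, so Lemma~\ref{lem:ucp} applies. In particular, (A1) and
(A3) imply that $v\not\equiv0$ in Lemma~\ref{lem:chaos}, for every initial
datum.

\begin{lemma}\label{lem:nondeg}
Under Assumption~\ref{ass}, the flux is almost surely nondegenerate.
\end{lemma}

\begin{proof}
Suppose not. By the Markov property, there are a deterministic initial datum,
a function $\chi\ne0$ and a time $T>0$ such that $Y_\chi=0$ on $[0,T]$ with
positive probability. The space $V$ of Lemma~\ref{lem:chaos} is nonzero. Since
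$b$ and $S(t)$ are self-adjoint, the projection onto $V$ commutes with them. By
Lemma~\ref{lem:schur}(1), $V=L^2(M)$. Lemma~\ref{lem:chaos}(2) then gives
$\ell_\chi=0$, which is false.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:common}]
\textbf{Step 1. Identification of the medium.}
Apply Lemma~\ref{lem:chaos} to the direct sum of the two equations, with
$\ell=(\ell_\chi^1,-\ell_\chi^2)$. Every $(x_1,x_2)\in V$ satisfies
\begin{equation}\label{eq:V}
\partial_\nu S_1(t)x_1=\partial_\nu S_2(t)x_2\quad\text{on }\Gamma,\qquad t>0.
\end{equation}
Let $P=(P_{ij})$ be the orthogonal projection onto $V$. Its blocks intertwine
the semigroups and the noise coefficients. By Lemma~\ref{lem:schur}(1), $P_{11}$
is a scalar $\lambda\in[0,1]$. We have $\lambda\ne0$ because $v_1\not\equiv0$.
We have $\lambda\ne1$ because otherwise $L^2(M_1)\oplus\{0\}\subset V$,
contrary to \eqref{eq:V}.

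The identity $P^2=P$ shows that $U=(\lambda-\lambda^2)^{-1/2}P_{21}$ is an
isometry and that $P_{22}U=(1-\lambda)U$. By Lemma~\ref{lem:schur}(2), $U$ is
onto, the coefficients correspond under an isometry $\pi$, and
\[
V=\{(x,\kappa\,x\circ\pi):x\in L^2(M_1)\}\qquad\text{for some }\kappa\ne0 .
\]
Letting $t\downarrow0$ in \eqref{eq:V} gives
$\partial_\nu x=\kappa(\partial_\nu x)\circ\pi$ on $\Gamma$ for all
$x\in D(A_1)$. Since $\partial_\nu x$ can be any smooth function on
$\partial M_1$, we get $\kappa=1$ and $\pi|_\Gamma=\operatorname{Id}$.

\textbf{Step 2. Identification of the sources.}
Put $\eta=m_2-m_1\circ\pi$, so that $\eta'=A_2\eta+f_0^2-f_0^1\circ\pi$. Since
$(v_1(s),v_2(s))\in V$, we have $b_2\eta=f_1^1\circ\pi-f_1^2$. By
\eqref{eq:const}, $\eta$ is constant in time, which gives \eqref{eq:gauge}. The
assertion about means in Lemma~\ref{lem:chaos}(2) gives
$\partial_\nu\eta|_\Gamma=0$.
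\end{proof}

\section{Uniqueness from the flux alone}\label{sec:blind}

We can now solve Problem~\ref{prob}. In both theorems the initial data are
unknown and may be random.

\begin{theorem}[Uniqueness from the law]\label{thm:law}
Let $(\m_1,\m_2)$ be admissible, and let $T>0$. If $y_1$ and $y_2$ have the
same law on $(0,T)\times\Gamma$, then the models are equivalent, and $u_0^2$
has the law of $u_0^1\circ\pi+\eta$.
\end{theorem}

\begin{theorem}[Uniqueness from one path]\label{thm:path}
To each dissipative model $\m$ one can assign a Borel set
$\mathcal Y(\m)\subset C((0,\infty)\times\Gamma)$ with the following
properties.

(1) For every initial datum, the flux of $\m$ lies in $\mathcal Y(\m)$ almost
surely.

(2) If $(\m_1,\m_2)$ is an admissible pair of dissipative models and
$\mathcal Y(\m_1)\cap\mathcal Y(\m_2)\ne\emptyset$, then the models are
equivalent.

In particular, let such a pair be driven by Brownian motions $W_1,W_2$ on one
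probability space, with any dependence between them. If the event
$\{y_1=y_2\text{ on }(0,\infty)\times\Gamma\}$ has positive probability, then
the models are equivalent. Almost surely on that event, $u_2=u_1\circ\pi+\eta$
and $W_2=\varsigma W_1$ for all $t\ge0$.
\end{theorem}

\begin{corollary}[Recovery of the supports]\label{cor:geom}
Consider two Euclidean models with $f_i^j=\chi_{D_i^j}$. Suppose that $\Gamma$
is the same hypersurface of $\R^n$ for both, and that the domains lie on the
same side of it. Let $\m_1$ satisfy (A1) and (A2), with $b_1\ne0$ a.e.\ and
$|D_0^1|+|D_1^1|>0$. Assume one of the following:
\begin{itemize}
\item the fluxes have the same law on $(0,T)\times\Gamma$;
\item both models are dissipative, and the fluxes agree on
$(0,\infty)\times\Gamma$ with positive probability.
\end{itemize}
Then
\[
G_1=G_2,\qquad c_1=c_2,\qquad b_2=\varsigma b_1,\qquad
\chi_{D_0^1}=\chi_{D_0^2},\qquad\chi_{D_1^1}=\chi_{D_1^2}\quad\text{a.e.}
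\]
Moreover $\eta=0$, and $\varsigma=1$ if $|D_1^1|>0$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\textbf{Step 1. The two filtrations coincide.}
Couple the two solutions so that $y_1=y_2=y$ on $(0,T)\times\Gamma$ almost
surely. By Lemma~\ref{lem:nondeg}, $y$ is nondegenerate. By
Lemma~\ref{lem:transfer}, $\m_2$ satisfies (A1). Theorem~\ref{thm:noise}
therefore applies to both models. It shows that the augmented filtration of
$(u_0^j,W_j)$ equals that of $y$ at positive times, for $j=1,2$. By right
continuity the two filtrations also agree at time $0$. Thus $W_1$ and $W_2$ are
Brownian motions in one filtration $(\mathcal F_t)_{t\le T}$.

\textbf{Step 2. The two noises agree locally, up to sign.}
Fix $\chi$ and $t<T$, and put $K_j(s)=\ell_\chi^jR_j(t-s)\sigma_j(s)$. These
processes are continuous. By \eqref{eq:Y},
\begin{equation}\label{eq:mart}
\int_0^sK_1\,dW_1=\E[Y_\chi(t)\mid\mathcal F_s]-\E[Y_\chi(t)\mid\mathcal F_0]
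=\int_0^sK_2\,dW_2,\qquad s\le t .
\end{equation}
We can choose $\chi$ and $t$ so that $K_1\not\equiv0$. Otherwise $y$, and hence
$W_1$, would be $\mathcal F_0$-measurable.

Quadratic variations in \eqref{eq:mart} give $K_1^2=K_2^2$. By continuity,
there are $0<t_0<t_1<t$ and a sign $\varsigma$ such that the event
\[
E=\{K_2=\varsigma K_1\ne0\text{ on }[t_0,t_1]\}
\]
has positive probability. Identity \eqref{eq:mart} also gives
$K_1^2\,ds=K_1K_2\,d\langle W_1,W_2\rangle$. On $E$, the martingale
$W_2-\varsigma W_1$ therefore has constant quadratic variation on $[t_0,t_1]$,
so it is constant there.

\textbf{Step 3. Identification of the model.}
After multiplying $(b_2,f_1^2,W_2)$ by $\varsigma$, we may assume that
$\varsigma=1$. Let $\hat u_2$ solve the second equation on $[t_0,t_1]$, with
initial value $u_2(t_0)$ and noise $W_1$. By uniqueness of path solutions,
$\hat u_2=u_2$ on $E$. So $u_1$ and $\hat u_2$ have the same flux on
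$(t_0,t_1)\times\Gamma$ with positive probability.

The pair $(u_1(t_0),u_2(t_0))$ is $\mathcal F_{t_0}$-measurable, hence
independent of the later increments of $W_1$. By Fubini's theorem, the
hypothesis of Proposition~\ref{prop:common} holds for some deterministic pair
of initial values. The models are therefore equivalent.

Finally, $(u_2-\eta)\circ\pi^{-1}$ solves the first equation with noise $W_2$
and has flux $y$. By Proposition~\ref{prop:pathwise}, it equals $u_1$ on
$[0,T]$. This identifies the initial laws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Extend $W$ to negative times. By It\^o's formula and dissipativity, solutions
have bounded second moments, and any two solutions satisfy
$\E\|u(t)-\tilde u(t)\|^2\le e^{-2\delta(t-s)}\E\|u(s)-\tilde u(s)\|^2$ for
$s\le t$. Hence the solutions started from $0$ at time $-k$ converge, as
$k\to\infty$, to a stationary solution $\bar u$. It is ergodic, since it is a
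shift-equivariant function of the Brownian increments. Its value $\bar u(0)$ is
square integrable and independent of $W|_{[0,\infty)}$.

Fix a countable dense set of functions $\chi$. Let $L$ be a finite rational
linear combination of the functionals $y\mapsto\int_s^t\int_\Gamma\chi y$, with
rational $0<s<t<1$. Write $L^k(y)=L(y(k+\cdot))$. By \eqref{eq:Y}, applied to
$u-\bar u$ from time $k$, we have
$\E|L^k(y)-L^k(\bar y)|^2\le Ce^{-2\delta k}$. So this difference tends to $0$
almost surely. Birkhoff's theorem gives
\begin{equation}\label{eq:erg}
\lim_{K\to\infty}\frac1K\sum_{k=1}^Ke^{iL^k(y)}=\E\,e^{iL(\bar y)}
\qquad\text{almost surely.}
\end{equation}
Let $\mathcal Y(\m)$ be the set of functions $y$ that satisfy \eqref{eq:erg}
for all these countably many $L$. This proves (1).

The right-hand sides of \eqref{eq:erg} determine the law of $\bar y$ on
$(0,1)\times\Gamma$. If $\mathcal Y(\m_1)$ and $\mathcal Y(\m_2)$ intersect,
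the two stationary fluxes have the same law there. Theorem~\ref{thm:law}, with
the stationary initial data, proves (2).

For the last assertion, $(W_1,u_1)$ and
$(\varsigma W_2,(u_2-\eta)\circ\pi^{-1})$ both solve the first equation. Apply
Theorem~\ref{thm:noise} with the average of their two initial laws. It shows
that both pairs are almost surely given by the same function of their fluxes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geom}]
A function in $H^1_0$ that takes finitely many values is zero. If
$b_1\eta+\chi_{D_1^1}=0$ with $\eta\in D(A_1)$, it follows that $|D_1^1|=0$ and
$\eta=0$. Then $A_1\eta+\chi_{D_0^1}\ne0$, so (A3) holds. By
Theorem~\ref{thm:law} or Theorem~\ref{thm:path}, the models are equivalent.

The Euclidean isometry $\pi$ fixes $\Gamma$ and its inward normal, so it is the
identity. Since $\chi_{D_1^2}-\varsigma\chi_{D_1^1}=-b_2\eta\in H^1_0$, both
sides vanish. Hence $\eta=0$, and the remaining assertions follow from
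\eqref{eq:gauge}.
\end{proof}

\begin{remark}
The half-line in Theorem~\ref{thm:path} cannot be replaced by a bounded
interval. Replacing $(c,f_0,W)$ by
$(c+\theta b,f_0+\theta f_1,W-\theta t)$ leaves $u$ unchanged. For small
$\theta\ne0$, the new model is dissipative and not equivalent to the old one.
By Girsanov's theorem, two Brownian motions can be coupled so that
$W_2=W_1-\theta t$ on $[0,T]$ with positive probability.

Outside the Euclidean class, some condition on $\m_2$ is also needed. Pulling a
model back to a finite covering of $M$ does not change the flux on a small
patch.
\end{remark}

\section{Verification of the assumptions}\label{sec:generic}

Condition (A1) says that a $3\times3$ determinant is nonzero at some three
points where $b\ne0$. It clearly holds on an open dense subset of
$C^\infty(M)$. We now treat (A2). The first result is in the spirit of Takens'
embedding by successive derivatives \cite{Takens}.

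\begin{proposition}\label{prop:generic}
Let $M$ be a compact connected Riemannian manifold of dimension $d\ge1$, with
or without boundary. There is an open dense set
$\mathcal O(M)\subset C^\infty(M)$ on which (A2) holds. Any function can be
moved into $\mathcal O(M)$ by an arbitrarily small perturbation supported in a
prescribed nonempty open set.
\end{proposition}

\begin{proof}
Let $X=\nabla b$, $b_k=X^kb$, and $\Phi=(b_2,\dots,b_{d+2})$. Let
$\mathcal O(M)$ consist of those $b$ for which $\Phi$ is an immersion at some
interior point $x_0$ with $\Phi^{-1}(\Phi(x_0))=\{x_0\}$. This set is open.

\textbf{Step 1. Density.}
After a small perturbation, there is an interior point $x_0$ of the prescribed
set with $X(x_0)\ne0$. Choose coordinates centered at $x_0$ with
$X(x_0)=\partial_1$. For $k\ge2$, the function $b_k$ equals
$2\,\partial^kb(X,\dots,X)$ plus terms with derivatives of $b$ of order less
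than $k$. Adding a cut-off multiple of $x_1^kx_i$ to $b$ therefore changes
$db_k(x_0)$ by a nonzero multiple of $dx_i$, and leaves $db_j(x_0)$ unchanged
for $j<k$. In this way we make $db_2,\dots,db_{d+1}$ independent at $x_0$.

Then $\Phi$ is an injective immersion on a small ball $B$ about $x_0$, and it
remains so under small perturbations. Next add
$\sum_{k=2}^{d+2}\lambda_kx_1^k$, cut off inside $B$. The map
$\lambda\mapsto\Phi(x_0)\in\R^{d+1}$ is triangular and is a local
diffeomorphism. The set $\Phi(M\setminus B)$ is unchanged and has measure zero.
So $\Phi(x_0)$ avoids it for arbitrarily small $\lambda$.

\textbf{Step 2. Condition (A2).}
Let $b\in\mathcal O(M)$ be constant on the leaves of an equidistant partition.
Closed balls of equal radius about two points of one leaf meet the same leaves.
If a smooth function $\phi$ is constant on leaves, the same is therefore true
of
\[
|\nabla\phi|(x)=\lim_{\delta\downarrow0}\delta^{-1}
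\max_{\overline B(x,\delta)}|\phi-\phi(x)| .
\]
By polarization, all $b_k$ are constant on leaves. Hence every point near $x_0$
is a leaf.

Let $\mathcal U$ be the largest open subset of the interior whose points are
leaves. Let $x\in\overline{\mathcal U}$ be an interior point. Take
$p\in\mathcal U$ and $q$, both close to $x$, and let $q'$ lie in the leaf of
$q$. Then $d(\cdot,q)^2=d(\cdot,q')^2$ near $p$. Differentiation at $p$ gives
$\exp_p^{-1}q=\exp_p^{-1}q'$, so $q=q'$. Thus $x\in\mathcal U$, and
$\mathcal U$ is the whole interior. Distances to interior points separate the
points of $M$, so all leaves are points.
\end{proof}

On convex domains, the global condition (A2) often follows from the local
condition (A1), which forces $b$ to be nonconstant on the boundary. We call a
smooth convex domain strongly convex if its principal curvatures are positive.

\begin{proposition}\label{prop:convex}
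Let $G\subset\R^n$ be bounded, smooth and strictly convex, and let $b$ be
nonconstant on $\partial G$. Then (A2) holds in each of the following cases.

(1) $n=2$, and the identity is the only Euclidean isometry that preserves both
$G$ and $b$.

(2) $G$ belongs to a certain $C^\infty$-open and dense set of strongly convex
domains, which does not depend on $b$.
\end{proposition}

\begin{proof}
Consider an equidistant partition of $\overline G$ on whose leaves $b$ is
constant. Write $x\sim x'$ for points of the same leaf.

\textbf{Step 1. The boundary is a union of leaves.}
Suppose that a leaf $F$ meets $\partial G$ and contains an interior point $p$.
The leaves of an equidistant partition of a Riemannian manifold have positive
reach, and this result is local \cite[Theorem 1.1 and Section 2.4]{KL}. So
nearest points in $F$ are unique near $p$. By \cite[Theorem 4.8(6)]{Federer},
every $z\notin F$ near $p$ is then an interior point of a segment that realizes
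the distance to $F$.

Consequently, for each leaf $F'\ne F$ close enough to $F$, there is a leaf
$F''\ne F'$ with $d(F,F'')=d(F,F')+d(F',F'')$. Every point of $F'$ lies in the
open segment between its nearest points in $F$ and $F''$. By strict convexity,
$F'\subset G$. Hence $F\cap\partial G$ is open and closed in the connected set
$\partial G$. This makes $b$ constant on $\partial G$, a contradiction.

\textbf{Step 2. Reduction to the sphere.}
By Step 1, $d(\cdot,\partial G)$ is constant on leaves. By strict convexity it
has a unique maximum point, which is therefore a leaf. Take this point as the
origin. Each leaf then lies on a sphere about $0$.

Let $x\sim x'$, $\lambda\ge0$ and $\lambda x\in\overline G$. The leaf of
$\lambda x$ lies on the sphere of radius $\lambda|x|$, at distance
$|1-\lambda||x|$ from $x'$. So it contains $\lambda x'$. Thus the partition is
induced by an equidistant partition of $S^{n-1}$, on whose leaves the radial
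function $\varrho_G$ of $G$ is constant.

\textbf{Step 3. Proof of (2).}
By Step 2, it suffices that $\varrho_G\in\mathcal O(S^{n-1})$. This is an open
condition, because the center of the largest inscribed ball depends
continuously on $G$. For density, we may assume that $G$ is not a ball. We then
apply Proposition~\ref{prop:generic} with a perturbation compactly supported in
$\{\varrho_G>\min\varrho_G\}$. A small perturbation of this kind does not change
the largest inscribed ball.

\textbf{Step 4. Proof of (1).}
If the circle is one leaf, all rotations preserve $G$ and $b$, which is
excluded. Otherwise every leaf is finite, since each of its points is an
endpoint of an open arc of fixed length that avoids the leaf.

Let $\theta\sim\theta'$. We say that two sides of these points match if, for
the corresponding signs $e,e'$, we have $\theta+et\sim\theta'+e't$ for all
small $t\ge0$. By equidistance, each side of either point matches a side of the
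other. By transitivity, if one side of $\theta$ matches one side of $\theta'$,
then the two remaining sides match as well. The relation $\sim$ is closed, so
continuation around the circle gives a sign $e$ with
$\theta+t\sim\theta'+et$ for all $t$. The corresponding orthogonal map
preserves every leaf, hence $G$ and $b$. It is therefore the identity, and
$\theta=\theta'$.
\end{proof}

\end{document}
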